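# Newton's Method with Exact Line Search for Riccati Equations Is Globally Convergent and Small-Disturbance Input-to-State Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton method for the linear quadratic regulator (LQR) is a damped Newton method for the algebraic Riccati equation, and the standard way to damp it is the exact line search of Benner and Byers. Since 1998, the convergence theory of this algorithm has assumed that the computed step sizes stay away from zero. This article removes that assumption, for the LQR and for a general class of concave equations. The algorithm is also shown to be small-disturbance input-to-state stable (ISS) with respect to errors in the Newton equation. Its disturbance threshold equals the distance to the nearest equation without a stabilizing solution. For a fixed plant of order $n\ge2$ and bounded initial guesses, the worst-case number of iterations has order $g^{2-2/n}$, where $g$ is the input-to-state $H_\infty$ gain of the initial closed loop. No step-size rule with a nonincreasing residual improves this exponent, whereas a short nonmonotone phase reduces the count to $O(\log\log g)$.

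## 1. Introduction

Cui, Jiang, Sontag and Braatz [1] proved that three policy gradient algorithms for the LQR are small-disturbance ISS. Their theorem on the Gauss–Newton method requires
$$0<\eta_{\min}\le\eta_k\le\min\{1,\,1/(4c(K_k))\}.$$
The quantity $c(K)$ involves the optimal closed loop and grows without bound with the cost of the gain $K$. The rule therefore uses information about the solution, and no single $\eta_{\min}$ serves all initial gains. The same authors observe that their method is Newton's method with damping for the algebraic Riccati equation (ARE).

For the ARE, a computable rule is well established. The squared residual along the Newton direction is a quartic polynomial, and Benner and Byers [2] minimize it over $[0,2]$. They proved convergence for controllable systems, provided that the resulting steps are bounded below by a positive constant. Guo and Laub [3] weakened controllability to stabilizability. To our knowledge, the hypothesis on the steps has never been removed. It cannot be dismissed on general grounds, since Powell [4] gave a smooth system on which Newton's method with exact line search stalls at a singular point that is not a solution.

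The gap is wider when the Newton equation is solved inexactly, as in large-scale solvers. Feitzinger, Hylla and Sachs [5] impose semidefinite constraints on the errors that are hard to meet in practice (see [6]). Benner, Heinkenschloss, Saak and Weichelt [7] use a line search instead, but their convergence theorem assumes both a lower bound on the steps and stability of the closed loops. For unit steps, convergence goes back to Kleinman [8], and Damm and Hinrichsen [9] extended it to concave operators. Pang, Bian and Jiang [10] proved robustness of the unit-step iteration under an error bound that depends on the initial gain.

This article follows the iteration in the space of residuals. The residuals of stabilizing points form a convex set, and the Newton equation degenerates only at its boundary. A damped step replaces the distance to that boundary by at least a convex combination of its current value and a fixed positive number. Short steps therefore push the iteration away from the singular points.

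There are three contributions.

1. Exact line search converges from every stabilizing initial guess, with no assumption on the steps (Theorems 4.3 and 5.3). With the search interval $[0,1]$, this also covers discrete-time and stochastic Riccati equations.
2. The inexact algorithm is small-disturbance ISS, and its threshold is determined exactly (Theorem 4.4). A cap on the solver tolerance then replaces both hypotheses of [7] (Corollary 4.5).
3. The worst-case duration of stagnation is determined up to a constant (Theorems 5.5 and 5.6), and a remedy is given (Theorem 5.7).

Section 2 collects notation and known facts. Sections 3 and 4 develop the general theory, and Section 5 applies it to the LQR. Section 6 works out two examples, and Section 7 concludes.

## 2. Notations and Facts

Let $\mathbb E$ be a finite-dimensional real space with norm $\|\cdot\|$, ordered by a closed, convex, pointed cone with nonempty interior. We write $X\succeq Z$ if $X-Z$ lies in the cone, and $X\succ Z$ if it lies in the interior. A subset of $\mathbb E$ is bounded exactly when it is bounded above and below in this order.

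The space $\mathbb S^n$ of real symmetric matrices carries the semidefinite order and the Frobenius norm. The spectral norm is $\|\cdot\|_2$, the conjugate transpose is $(\cdot)^{\mathsf H}$, and $e_1,\dots,e_n$ is the standard basis. The upper shift matrix $J$ satisfies $Je_1=0$ and $Je_{j+1}=e_j$.

A linear map $\mathcal L$ on $\mathbb E$ is *resolvent positive* if $e^{t\mathcal L}$ preserves the cone for all $t\ge0$.

**Lemma 2.1 (see [9]).** *Let $\mathcal L$ be resolvent positive. If $\mathcal L$ is Hurwitz, then $-\mathcal L^{-1}$ preserves the cone. If $\mathcal LW\prec0$ for some $W\succeq0$, then $\mathcal L$ is Hurwitz.*

The second statement is usually given for $W\succ0$. A small perturbation of $W$ reduces it to that case.

**Lemma 2.2 (Strict Kalman–Yakubovich–Popov lemma [11]).** *Let $F$ be Hurwitz, $E\in\mathbb S^n$, and $T(\omega)=(\mathrm i\omega I-F)^{-1}B$. There is $W\in\mathbb S^n$ with*
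$$F^\top W+WF+WBB^\top W+E\prec0$$
*if and only if $T(\omega)^{\mathsf H}ET(\omega)\prec I$ for all real $\omega$.*

**Definition 2.3 ([1]).** Let $\mathcal X$ be open and $X^*\in\mathcal X$. A *size function* is a continuous function $\mathcal V:\mathcal X\to\mathbb R_+$ that vanishes only at $X^*$ and has compact sublevel sets. An iteration driven by inputs $E_k$ is *small-disturbance ISS with threshold $d$* if there are a size function $\mathcal V$, a $\mathcal{KL}$-function $\beta$ and a $\mathcal K_{[0,d)}$-function $\gamma$ with the following property. Every trajectory with $X_0\in\mathcal X$ and $\|E\|_\infty:=\sup_k\|E_k\|<d$ stays in $\mathcal X$ and satisfies
$$\mathcal V(X_k)\le\beta(\mathcal V(X_0),k)+\gamma(\|E\|_\infty),\qquad k\ge0. \tag{1}$$

Here a $\mathcal K_{[0,d)}$-function is continuous and strictly increasing on $[0,d)$ and vanishes at zero.

## 3. Geometry of Concave Equations

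We work in the setting of Damm and Hinrichsen [9].

**Definition 3.1.** A twice continuously differentiable map $\mathcal R:\mathcal D\to\mathbb E$ is a *proper operator* if

1. $\mathcal D\subset\mathbb E$ is open and convex, and $X\succeq Z\in\mathcal D$ implies $X\in\mathcal D$;
2. $\mathcal R$ is concave with respect to $\succeq$;
3. the derivative $\mathcal L_X=\mathcal R'(X)$ is resolvent positive for every $X\in\mathcal D$;
4. $\mathcal R(X^*)=0$ for some $X^*$ in the open set $\mathcal X=\{X\in\mathcal D:\mathcal L_X\text{ is Hurwitz}\}$.

The elements of $\mathcal X$ are called *stabilizing*.

**Example 3.2.** On $\mathcal D=\{X:R+B^\top XB\succ0\}$, the discrete-time Riccati operator is
$$\mathcal R(X)=\min_K\big[(A-BK)^\top X(A-BK)-X+Q+K^\top RK\big],$$
with the minimum taken in the semidefinite order. As a minimum of affine maps, it is concave. Its derivative is $H\mapsto(A-BK)^\top H(A-BK)-H$ at the minimizing gain, which is resolvent positive. Hence $\mathcal R$ is proper whenever a stabilizing solution exists. The same reasoning applies in continuous time and to systems with multiplicative noise or Markovian jumps, where the derivative is the generalized Lyapunov operator of the closed loop.

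From now on $\mathcal R$ is proper. Concavity gives
$$\mathcal L_X(X-Z)\preceq\mathcal R(X)-\mathcal R(Z),\qquad X,Z\in\mathcal D. \tag{2}$$
Taking $X^*$ as the base point in (2) and using Lemma 2.1, we obtain
$$X\preceq X^*+\mathcal L_{X^*}^{-1}\mathcal R(X),\qquad X\in\mathcal D. \tag{3}$$

Define
$$\mathcal C=\{S\in\mathbb E:\ S\prec\mathcal R(Z)\text{ for some }Z\in\mathcal D\}.$$
This set is open, and it is convex because $\mathcal R$ is concave. It is also *downward closed*: $S'\preceq S\in\mathcal C$ implies $S'\in\mathcal C$.

**Lemma 3.3.** *Let $X,Z\in\mathcal D$ and $\mathcal R(X)\prec\mathcal R(Z)$. Then $X\in\mathcal X$ if and only if $X\succeq Z$.*

*Proof.* By (2), $\mathcal L_X(X-Z)\prec0$. Both implications follow from Lemma 2.1. ∎

The existence and uniqueness contained in the next lemma are known [9]. We include a short proof.

**Lemma 3.4.** *$\mathcal R$ is a homeomorphism from $\mathcal X$ onto $\mathcal C$.*

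*Proof.* By the inverse function theorem, $\mathcal R$ is an open map on $\mathcal X$. In particular, for $X\in\mathcal X$ its image contains an element strictly larger than $\mathcal R(X)$, so $\mathcal R(X)\in\mathcal C$. If $X,X'\in\mathcal X$ have the same image, then (2) and Lemma 2.1 give $X\succeq X'$ and $X'\succeq X$. Thus the map is injective.

Suppose that $X_j\in\mathcal X$ and $\mathcal R(X_j)\to S\in\mathcal C$. Choose $Z$ with $S\prec\mathcal R(Z)$. Lemma 3.3 gives $X_j\succeq Z$ for large $j$, and (3) bounds $X_j$ above. Hence a subsequence converges to some $X\succeq Z$. Then $X\in\mathcal D$ and $\mathcal R(X)=S$, so $X\in\mathcal X$ by Lemma 3.3. The image is therefore nonempty, open and closed in the connected set $\mathcal C$. ∎

For $X\in\mathcal X$, define the *residual* and the *margin* by
$$\rho(X)=\|\mathcal R(X)\|,\qquad \sigma(X)=\operatorname{dist}\big(\mathcal R(X),\,\mathbb E\setminus\mathcal C\big),$$
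and set $d=\sigma(X^*)\in(0,\infty]$. By Lemma 3.4,
$$d=\inf\{\|E\|:\ \mathcal R(X)=E\text{ has no stabilizing solution}\}. \tag{4}$$
The triangle inequality gives $\sigma(X)\ge d-\rho(X)$.

The Newton direction at $X\in\mathcal X$, computed with an error $E$, is the solution $N$ of
$$\mathcal L_XN=-\mathcal R(X)+E. \tag{5}$$
The following inequality drives the rest of the article.

**Lemma 3.5.** *If $X\in\mathcal X$, $\|E\|<d$ and $t\in[0,1]$, then $X+tN\in\mathcal X$ and*
$$\sigma(X+tN)\ge(1-t)\,\sigma(X)+t\,(d-\|E\|). \tag{6}$$

*Proof.* Both $\mathcal R(X)$ and $E$ lie in $\mathcal C$. Choose $Z_0,Z_1$ with $\mathcal R(X)\prec\mathcal R(Z_0)$ and $E\prec\mathcal R(Z_1)$. Lemma 3.3 gives $X\succeq Z_0$. By (2) and (5),
$$\mathcal L_X(X+N-Z)\preceq E-\mathcal R(Z),\qquad Z\in\mathcal D, \tag{7}$$
so $X+N\succeq Z_1$. Hence $X+tN\succeq Z_t:=(1-t)Z_0+tZ_1$, and $X+tN\in\mathcal D$. Using concavity twice,
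$$\mathcal R(X+tN)\preceq(1-t)\mathcal R(X)+tE\prec(1-t)\mathcal R(Z_0)+t\mathcal R(Z_1)\preceq\mathcal R(Z_t).$$
Lemma 3.3 now gives $X+tN\in\mathcal X$.

The convex set $\mathcal C$ contains the open balls of radius $\sigma(X)$ about $\mathcal R(X)$ and of radius $d-\|E\|$ about $E$. It therefore contains the open ball about $(1-t)\mathcal R(X)+tE$ whose radius is the right side of (6). Since $\mathcal C$ is downward closed, it also contains the ball of that radius about $\mathcal R(X+tN)$. ∎

## 4. Robustness Analysis of Newton's Method with Exact Line Search

The perturbed algorithm is
$$\mathcal L_{X_k}N_k=-\mathcal R(X_k)+E_k,\qquad X_{k+1}=X_k+\eta_kN_k, \tag{8}$$
$$\eta_k\in\operatorname*{arg\,min}_{0\le t\le\bar\eta}\ \rho(X_k+tN_k). \tag{9}$$
Any minimizer may be selected. As in inexact Newton solvers, the disturbance affects the direction, while the residual is evaluated exactly. We write $\rho_k=\rho(X_k)$ and $\sigma_k=\sigma(X_k)$.

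**Definition 4.1.** A number $\bar\eta\ge1$ is *admissible* if, for every $r>0$ and $0\le\delta<d$, there is $\mu>0$ such that the following hold whenever $X\in\mathcal X$ and $\|E\|\le\delta$:

1. $X+tN\in\mathcal X$ for all $t\in[0,\bar\eta]$;
2. $\sigma(X+tN)\ge\mu$ if $t\in[1,\bar\eta]$ and $\rho(X+tN)\le\rho(X)\le r$.

By Lemma 3.5, $\bar\eta=1$ is admissible for every proper operator. Section 5 shows that $\bar\eta=2$ is admissible for the continuous-time ARE. Throughout this section, $\bar\eta$ is admissible.

Let
$$\mathcal V(X)=\rho(X)\big(1+1/\sigma(X)\big).$$
If $\mathcal V(X)\le r$, then $\rho\le r$ and $\rho\le r\sigma$. Since $\sigma\ge d-\rho$, it follows that $\sigma\ge d/(1+r)$. By Lemma 3.4, every set $\{X\in\mathcal X:\rho\le r,\ \sigma\ge\mu\}$ with $\mu>0$ is compact. Hence $\mathcal V$ is a size function.

**Lemma 4.2.** *For $r>0$ and $0\le\delta<d$ there are constants $\mu,L>0$ with the following property. Consider a trajectory of (8) with $\mathcal V(X_0)\le r$, $\|E\|_\infty\le\delta$, $\eta_k\in[0,\bar\eta]$ and $\rho_k$ nonincreasing. Then $\sigma_k\ge\mu$, and for $t\in[0,1]$,*
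$$\big\|\mathcal R(X_k+tN_k)-(1-t)\mathcal R(X_k)-tE_k\big\|\le Lt^2(\rho_k+\|E_k\|)^2. \tag{10}$$

*Proof.* Initially $\sigma_0\ge d/(1+r)$. If $\eta_k\le1$, then $\sigma_{k+1}\ge\min\{\sigma_k,d-\delta\}$ by (6). If $\eta_k>1$, Definition 4.1 gives a fixed lower bound on $\sigma_{k+1}$. This proves the first claim.

All iterates therefore lie in a compact subset of $\mathcal X$ determined by $r$ and $\delta$, on which $\mathcal L_X^{-1}$ is bounded. The points $X+tN$, with $X$ in this set, $\|E\|\le\delta$ and $t\in[0,1]$, form a compact subset of $\mathcal X$ as well. Taylor's theorem gives (10). ∎

If in addition $\|E_k\|\le\theta\rho_k$ with $\theta<1$, then (10) implies
$$\rho(X_k+tN_k)\le\big(1-(1-\theta)t+4Lrt^2\big)\rho_k,\qquad t\in[0,1]. \tag{11}$$
At such a step, the exact line search achieves
$$\rho_{k+1}\le q\rho_k,\qquad q=q(r,\delta,\theta)<1. \tag{12}$$

**Theorem 4.3.** *Let $E_k\equiv0$. For every $X_0\in\mathcal X$, the iterates of (8)–(9) are stabilizing and converge to $X^*$. There are constants $q<1$, $L$ and $\eta_{\min}>0$, depending on $X_0$ only through an upper bound on $\mathcal V(X_0)$, such that*
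$$\rho_{k+1}\le\min\{q\rho_k,\ L\rho_k^2\},$$
*and $\eta_k\ge\eta_{\min}$ as long as $X_k\ne X^*$.*

*Proof.* Let $\mathcal V(X_0)\le r$. The two residual bounds are (12) and the case $t=1$ of (10). Lemma 3.4 then gives $X_k\to X^*$. If $\eta_k\le1$, then (10) also yields
$$q\rho_k\ge\rho_{k+1}\ge\big(1-(1+Lr)\eta_k\big)\rho_k.$$
Thus $\eta_k\ge(1-q)/(1+Lr)$ when $\rho_k>0$. ∎

The lower bound on the steps is thus a consequence of the algorithm. We next allow persistent errors.

**Theorem 4.4.** *Algorithm (8)–(9) is small-disturbance ISS with the threshold $d$ of (4). Whenever $\|E\|_\infty<d$,*
$$\lim_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\|E_k\|. \tag{13}$$
*No larger threshold is possible, for any size function and any step-size rule.*

*Proof.* Put $\delta=\|E\|_\infty<d$ and $r=\mathcal V(X_0)$. If (13) failed, then $\|E_k\|\le\theta\rho_k$ would hold for some $\theta<1$ and all large $k$. By (12), $\rho_k\to0$, a contradiction.

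We turn to (1), first for $d<\infty$. A constant in Lemma 4.2 that works for a pair $(r,\delta)$ also works for smaller pairs, so $\mu(r,\delta)$ may be taken nonincreasing in both arguments. Let $\psi(\delta)=\delta/(d-\delta)$.

*Case 1: $r\le\psi(\delta)$.* For every $k$,
$$\mathcal V(X_k)\le\psi(\delta)\big(1+1/\mu(\psi(\delta),\delta)\big).$$
The right side is finite, nondecreasing on $[0,d)$, and tends to zero with $\delta$. It is therefore bounded by a $\mathcal K_{[0,d)}$-function.

*Case 2: $r>\psi(\delta)$*, that is, $\delta<\delta_r:=dr/(1+r)$. Let $\chi=\min\{2\delta,(\delta+d)/2\}$. As long as $\rho_k>\chi$, we have $\delta\le\theta_r\rho_k$ with
$$\theta_r=\max\{1/2,\ 2r/(1+2r)\}<1.$$
Apply Lemma 4.2 and (12) with $\delta_r$ and $\theta_r$. For these $k$,
$$\mathcal V(X_k)\le r\,(1+1/\mu_r)\,q_r^{\,k},$$
where $1/\mu_r$ and $q_r\in(0,1)$ depend only on $r$. They can be chosen continuous and nondecreasing in $r$, so the right side is a $\mathcal{KL}$-function of $(r,k)$. Once $\rho_k\le\chi$, this inequality persists. From then on $\sigma_k\ge(d-\delta)/2$, and
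$$\mathcal V(X_k)\le2\delta\big(1+2/(d-\delta)\big).$$

The two cases together give (1). If $d=\infty$, then $\mathcal V=\rho$, and the argument of Case 2 applies with $\chi=2\delta$, $\delta_r=r/2$ and $\theta_r=1/2$.

For the last claim, let $d<\infty$ and choose $S\notin\mathcal C$ with $\|S\|=d$. For $0\le\lambda<1$, Lemma 3.4 gives $X^\lambda\in\mathcal X$ with $\mathcal R(X^\lambda)=\lambda S$. Under the constant error $\lambda S$, the Newton direction at $X^\lambda$ is zero, so $X^\lambda$ is an equilibrium for every step-size rule. If (1) held with a threshold above $d$, all $X^\lambda$ would lie in one sublevel set of a size function. A limit point as $\lambda\to1$ would then be a stabilizing solution of $\mathcal R(X)=S$, which is impossible. ∎

The equilibria $X^\lambda$ also show that equality can hold in (13).

**Corollary 4.5.** *Let $X_0\in\mathcal X$ and $\|E_k\|\le\min\{\theta\rho_k,\delta\}$, with $\theta<1$ and $\delta<d$. Choose $\eta_k$ either by (9), or as the first of $1,\frac12,\frac14,\dots$ for which $\rho_{k+1}\le(1-\alpha\eta_k)\rho_k$, where $0<\alpha<1-\theta$. Then every iterate is stabilizing, $\rho_k$ decreases geometrically, and $X_k\to X^*$.*

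*Proof.* Lemma 4.2 applies to both rules. For (9), use (12). For backtracking, (11) shows that every trial step $t\le(1-\theta-\alpha)/(4Lr)$ is accepted, so the steps are bounded below. ∎

## 5. Application to the LQR Problem

### 5.1 Preliminaries

Consider $\dot x=Ax+Bu$ with $B\ne0$ and running cost $x^\top Qx+u^\top Ru$, where $R\succ0$. Replacing $B$ by $BR^{-1/2}$, we take $R=I$. With $G=BB^\top$, the ARE is
$$\mathcal R(X)=A^\top X+XA-XGX+Q=0.$$
We assume only that it has a stabilizing solution $X^*$. This holds, for instance, if $(A,B)$ is stabilizable, $Q\succeq0$ and $(A,Q^{1/2})$ is detectable.

Write $A_X=A-GX$. Then $\mathcal L_XH=A_X^\top H+HA_X$ and
$$\mathcal R(X+H)=\mathcal R(X)+\mathcal L_XH-HGH. \tag{14}$$
Hence $\mathcal R$ is proper on $\mathcal D=\mathbb S^n$, and $\mathcal X=\{X:A_X\text{ is Hurwitz}\}$. Along the Newton direction,
$$\mathcal R(X+tN)=(1-t)\mathcal R(X)+tE-t^2V,\qquad V=NGN. \tag{15}$$

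For $\bar\eta=2$ and $E_k\equiv0$, algorithm (8)–(9) is the method of Benner and Byers [2]. In terms of $K_k=B^\top X_k$ and $P_k=X_k+N_k$, iteration (8) reads
$$(A-BK_k)^\top P_k+P_k(A-BK_k)+Q+K_k^\top K_k=E_k,$$
$$K_{k+1}=K_k-\eta_k(K_k-B^\top P_k).$$
This is the Gauss–Newton method of [1]. Here the disturbance is the residual of policy evaluation, whereas in [1] it is added to the gain update.

Define the input-to-state gain of the closed loop by
$$g(X)=\sup_\omega\|T_X(\omega)\|_2,\qquad T_X(\omega)=(\mathrm i\omega I-A_X)^{-1}B.$$

**Lemma 5.1.** *For $X\in\mathcal X$, $\ g(X)^{-2}\le\sigma(X)\le\sqrt2\,g(X)^{-2}$.*

*Proof.* Apply (14) with $H=-W$ and then Lemma 2.2. This shows that $\mathcal R(X)+E\in\mathcal C$ exactly when $T_X^{\mathsf H}ET_X\prec I$ at all frequencies. The condition holds if $\|E\|<g^{-2}$.

Conversely, choose $\omega$ and a unit vector $v$ such that $x=T_X(\omega)v$ has length $g$. The matrix $M=\operatorname{Re}(xx^{\mathsf H})$ has rank at most two and trace $g^2$, so $\|M\|\ge g^2/\sqrt2$. For $E=M/\|M\|^2$ we have $x^{\mathsf H}Ex=1$, and the condition fails. ∎

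### 5.2 Small-Disturbance ISS of the Benner–Byers Method

For $E=0$, preservation of stability on $[0,2]$ was proved in [2]. We need it with errors and with a uniform margin.

**Lemma 5.2.** *The value $\bar\eta=2$ is admissible.*

*Proof.* Fix $r$ and $\delta<d$. The ball $\{\|E\|\le\delta\}$ is a compact subset of $\mathcal C$. Hence there are $a>0$ and a finite set of matrices such that, for each $E$ in the ball, some $Z$ in this set satisfies $\mathcal R(Z)\succeq E+aI$.

Put $D=X-Z$ and $W=D+N$. By (7), $W\succeq0$. By (14) and (5), $\mathcal L_XW=E-\mathcal R(Z)-DGD$. For $t\in[0,2]$, completing the square gives
$$
\begin{aligned}
\mathcal L_{X+tN}W&=\mathcal L_XW-t(NGW+WGN)\\
&=E-\mathcal R(Z)-(D-tW)G(D-tW)-t(2-t)WGW\ \preceq\ -aI.
\end{aligned}\tag{16}
$$
Thus $X+tN\in\mathcal X$.

Now let $t\in[1,2]$ and $\rho(X+tN)\le\rho(X)\le r$. By (15), $\|V\|\le2r+2\delta$, and hence $\|\mathcal R(X+N)\|=\|E-V\|\le2r+3\delta$. Inequality (3) gives $W\preceq bI$ for a constant $b=b(r,\delta)>0$. By (14) and (16), for $s>0$,
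$$\mathcal R(X+tN-sW)\succeq\mathcal R(X+tN)+\big(sa-s^2b^2\|G\|_2\big)I.$$
Maximizing over $s$ yields $\sigma(X+tN)\ge a^2/(4b^2\|G\|_2)$. ∎

**Theorem 5.3.** *If the ARE has a stabilizing solution, the Benner–Byers method converges to it, ultimately quadratically, from every stabilizing $X_0$. Its inexact version is small-disturbance ISS, and the exact threshold $d$ satisfies*
$$g(X^*)^{-2}\le d\le\sqrt2\,g(X^*)^{-2}.$$

*Proof.* Combine Lemmas 5.1 and 5.2 with Theorems 4.3 and 4.4. ∎

**Remark.** The cap $\delta$ in Corollary 4.5 can often be chosen without knowing $X^*$. Since $\mathcal R(0)=Q$, we have $d\ge\lambda_{\min}(Q)$. If $A$ is Hurwitz and $Q\succeq0$, downward closedness gives
$$d\ge\sigma(0)\ge\Big(\sup_\omega\|(\mathrm i\omega I-A)^{-1}B\|_2\Big)^{-2}.$$
This bound is positive even when $Q$ has low rank.

### 5.3 Iteration Complexity

Convergence does not exclude long runs of tiny steps, and we now determine how long they can be. In the rest of this section $E_k\equiv0$, $n\ge2$ and $V_k=N_kGN_k$. The letters $c$ and $C$ denote positive constants that depend only on $(A,B,Q)$ and a given bound $r$.

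**Lemma 5.4.** *Let $X_0\in\mathcal X$ with $\|X_0\|\le r$, and suppose that $\eta_k\in[0,2]$ and $\rho_k\le r$ along the trajectory. Then*
$$g(X_k)\ge c,\qquad\sigma_k\le C,\qquad\|V_k\|\le C\,\sigma_k^{1/n-2}\rho_k^2.$$

*Proof.* By (3), $X_k-X^*\preceq CI$. By (7) with $Z=X^*$, we have $X_k+N_k\succeq X^*$, so
$$X_{k+1}-X^*\succeq(1-\eta_k)(X_k-X^*).$$
Since $|1-\eta_k|\le1$, induction gives $\|X_k\|\le C$.

Write $X=X_k$ and $g=g(X)$. Then $g\ge\|B\|_2/\|A_X\|_2\ge c$, and Lemma 5.1 gives $\sigma_k\le C$.

We bound the resolvent $\Phi(\omega)=(\mathrm i\omega I-A_X)^{-1}$ in two ways. First,
$$\Phi(\omega)=\big(I-T_X(\omega)B^\top(X-X^*)\big)(\mathrm i\omega I-A_{X^*})^{-1},$$
so $\|\Phi(\omega)\|_2\le Cg$. Second, let $s(\omega)$ be the distance from $\omega$ to the set of imaginary parts of the eigenvalues of $A_X$. The Schur form of $A_X$ gives
$$\|\Phi(\omega)\|_2\le C\big(s(\omega)^{-1}+s(\omega)^{-n}\big).$$
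Use the first bound where $s(\omega)\le g^{-1/n}$ and the second elsewhere. Then
$$\int_{\mathbb R}\|\Phi(\omega)\|_2^2\,\mathrm d\omega\le Cg^{2-1/n}+C\int_{g^{-1/n}}^\infty(s^{-2}+s^{-2n})\,\mathrm ds\le Cg^{2-1/n}.$$
By Plancherel's theorem, $N_k=\frac1{2\pi}\int\Phi^{\mathsf H}\mathcal R(X)\Phi\,\mathrm d\omega$. Hence $\|N_k\|\le Cg^{2-1/n}\rho_k$, and Lemma 5.1 gives the bound on $V_k$. ∎

**Theorem 5.5.** *Let $X_0\in\mathcal X$, $\|X_0\|\le r$ and $0<\varepsilon\le\frac12$. The Benner–Byers method reaches $\rho_k\le\varepsilon$ within*
$$C\,g(X_0)^{2-2/n}+\log_2\log_2(1/\varepsilon)$$
*iterations.*

*Proof.* Since $\rho_k\le\rho_0\le C$, Lemma 5.4 applies after enlarging $r$. Suppose $\rho_k>0$ and set $\tau_k=\min\{1,\rho_k/(2\|V_k\|)\}$, with $\tau_k=1$ if $V_k=0$. Then $\tau_k\ge c\,\sigma_k^{2-1/n}$.

Taking $t=\tau_k$ in (15) shows that $\rho_{k+1}\le(1-\tau_k/2)\rho_k$. If $\eta_k\le\tau_k$, then (15) also gives $\rho_{k+1}\ge(1-3\eta_k/2)\rho_k$. Therefore $\eta_k\ge\tau_k/3$ in all cases.

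Let $\mu$ be the constant of Definition 4.1 for $\delta=0$, reduced so that $\mu\le d/2$, and suppose $\sigma_k<\mu$. If $\eta_k\ge1$, then $\sigma_{k+1}\ge\mu$. Otherwise (6) gives
$$\sigma_{k+1}\ge\sigma_k+\eta_kd/2\ge\sigma_k+c\,\sigma_k^{2-1/n}.$$
Before the margin first reaches $\mu$, it therefore spends at most $Cs^{1/n-1}$ iterations in any interval $[s,2s)$. Summing over $s=2^j\sigma_0$ gives at most
$$C\sigma_0^{1/n-1}\le Cg(X_0)^{2-2/n}$$
iterations.

At that point $\mathcal V(X_k)\le C$, and we apply Theorem 4.3 with $L\ge1$. After at most $C$ further iterations, $L\rho_k\le\frac12$. Then $L\rho_{k+j}\le2^{-2^j}$. The additive constants are absorbed because $g(X_0)\ge c$. ∎

The exponent is optimal in every dimension, even if the step sizes are chosen with hindsight.

**Theorem 5.6.** *Let $A=J-e_ne_{n-1}^\top$, $B=e_n$ and $Q=I$. There is a bounded family of stabilizing initial guesses, along which $g(X_0)\to\infty$, with the following property. For every sequence of real step sizes that keeps $\rho_k$ nonincreasing,*
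$$\rho_k\ge\tfrac12\qquad\text{for all }k\le c\,g(X_0)^{2-2/n}.$$

*Proof.* For this plant, $A_X=J-e_nh^\top$ with $h=e_{n-1}+Xe_n$. The characteristic polynomial of $A_X$ is $s^n+\sum_ih_is^{i-1}$. At $\bar X=-(e_ne_{n-1}^\top+e_{n-1}e_n^\top)$ we have $h=0$, and
$$\bar S:=\mathcal R(\bar X)=J^\top\bar X+\bar XJ+I+e_{n-1}e_{n-1}^\top.$$
In particular, $\bar S_{11}\ge1$ and $\bar S_{nn}=-1$.

For small $\nu>0$, introduce scaled coordinates $\kappa$ by $h_i=\nu^{n+1-i}\kappa_i$, and let $\kappa_i^0=\binom n{i-1}$. Define $X_0$ by changing the last row and column of $\bar X$ so that $\kappa=\kappa^0$. Then $X_0=\bar X+O(\nu)$, and $A_{X_0}$ has characteristic polynomial $(s+\nu)^n$. The closed-loop transfer function is $(1,s,\dots,s^{n-1})^\top/(s+\nu)^n$, so
$$\nu^{-n}\le g(X_0)\le\sqrt n\,\nu^{-n}.$$

Choose $a>0$ such that $F(\kappa)=J-e_n\kappa^\top$ is Hurwitz for $\|\kappa-\kappa^0\|\le a$, and define
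$$\mathcal U=\big\{X:\ \|\kappa-\kappa^0\|\le a,\ \ \|\mathcal R(X)-\bar S\|\le\tfrac12\big\}.$$
For $X\in\mathcal U$, the residual $S=\mathcal R(X)$ satisfies $S_{11}\ge\frac12$ and $S_{nn}\le-\frac12$. Thus $\rho(X)\ge\frac12$, and it suffices to bound from below the time needed to leave $\mathcal U$.

Let $\Lambda=\operatorname{diag}(1,\nu,\dots,\nu^{n-1})$, so that $A_X=\nu\Lambda F(\kappa)\Lambda^{-1}$. The Newton equation becomes
$$\nu\big(F^\top(\Lambda N\Lambda)+(\Lambda N\Lambda)F\big)=-\Lambda S\Lambda=-S_{11}e_1e_1^\top+O(\nu).$$
Let $\Gamma(\kappa)$ solve $F^\top\Gamma+\Gamma F=-e_1e_1^\top$. It is positive definite because $(F,e_1^\top)$ is observable. Uniformly on $\mathcal U$,
$$N_{in}=\nu^{1-n-i}\big(S_{11}\Gamma_{in}(\kappa)+O(\nu)\big). \tag{17}$$
The last entry of $Ne_n$ therefore dominates the others. Since $V=(Ne_n)(Ne_n)^\top$, for small $\nu$ we obtain
$$\|V\|\le C\nu^{2-4n},\qquad\operatorname{Tr}(SV)\le-c\,\nu^{2-4n}.$$

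A step of size $\eta$ produces the residual $S^+=(1-\eta)S-\eta^2V$. If $\|S^+\|\le\|S\|$, then
$$0\ge\operatorname{Tr}\big(S(S^+-S)\big)=-\eta\|S\|^2-\eta^2\operatorname{Tr}(SV).$$
This forces $0\le\eta\le C\nu^{4n-2}$. Such a step changes $S$ by at most $C\nu^{4n-2}$. By (17), it changes $\kappa$ by at most $C\eta\nu^{-2n}\le C\nu^{2n-2}$. The iteration starts at $\kappa=\kappa^0$ and $S=\bar S+O(\nu)$, so it remains in $\mathcal U$ for at least $c\,\nu^{2-2n}$ steps. ∎

For $n=2$, this plant is the harmonic oscillator $\ddot y+y=u$.

### 5.4 Removal of Stagnation

Theorem 5.6 attributes the slowdown to monotonicity of the residual. A total increase of $1/3$ is enough to remove it.

**Theorem 5.7.** *Let $X_0\in\mathcal X$, $\|X_0\|\le r$, $0<\varepsilon\le\frac12$ and $k_1=\lceil2n\log\log(e+g(X_0))\rceil$. Use*
$$\eta_k=\min\{1,\ 2^{k-k_1}\|V_k\|^{-1/2}\}\qquad\text{for }k<k_1,$$
*with $\eta_k=1$ if $V_k=0$, and use exact line search afterwards. Then $\rho_k\le\rho_0+\frac13$ for all $k$, and $\rho_k\le\varepsilon$ within $k_1+C+\log_2\log_2(1/\varepsilon)$ iterations.*

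*Proof.* For $k<k_1$, (15) gives $\rho_{k+1}\le\rho_k+4^{k-k_1}$. This proves the first claim and makes Lemma 5.4 applicable. With $\lambda=1-1/(2n)$, that lemma and (6) yield
$$\sigma_{k+1}\ge\eta_kd\ge c\,2^{k-k_1}\sigma_k^{\lambda}.$$
Hence $\ell_k=\log(1/\sigma_k)$ satisfies $\ell_{k+1}\le\lambda\ell_k+C(k_1-k)$. Moreover, $\ell_0\le2\log g(X_0)$ and $\lambda^{k_1}\le1/\log(e+g(X_0))$. Therefore
$$\ell_{k_1}\le2+C\sum_{j\ge1}j\lambda^{j-1}\le C.$$
Thus $\mathcal V(X_{k_1})\le C$, and the last paragraph of the proof of Theorem 5.5 applies. ∎

Unit steps do not achieve this dependence on $g(X_0)$. For $\mathcal R(X)=I-X^2$ and $X_0=I/g$, Kleinman's iterates satisfy $X_1\succeq(g/2)I$ and $X_{k+1}\succeq X_k/2$. They need at least a constant multiple of $\log g$ iterations.

## 6. Examples

**Example 6.1 (A relative tolerance is not sufficient).** Take $A=0$ and $B=Q=I_2$. Then $\mathcal R(X)=I-X^2$ and $d=1$. Let $X_0=\operatorname{diag}(x,1)$ with $x$ large, $E_0=\operatorname{diag}(0,4)$, and $E_k=0$ for $k\ge1$. The relative error $\|E_0\|/\rho_0=4/(x^2-1)$ is arbitrarily small.

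The unit step gives $X_1=\operatorname{diag}\big((x+1/x)/2,\,-1\big)$. This step and all later unit steps divide the residual by at least four, so backtracking with $\alpha\le3/4$ accepts them. The limit $\operatorname{diag}(1,-1)$ is not stabilizing. Hence the absolute cap in Corollary 4.5 cannot be omitted.

**Example 6.2 (Line search can be exponentially slower than unit steps).** The constants of Section 5 depend on the plant, and this dependence is real. Take $A=-I+4J$, $B=e_1$, $Q=e_1e_1^\top$ and $X_0=0$, so that $\rho_0=1$. In this example, subscripts on $K$ denote components of the row vector $K=e_1^\top X$.

The first row of $\mathcal R(X)$ is $e_1^\top+4KJ-(2+K_1)K$. Hence
$$K_j^*=(\sqrt2-1)\big(4/(1+\sqrt2)\big)^{j-1}.$$
By (15), a step in $[0,2]$ that keeps the residual at most one moves $K$ by at most $\sqrt2$. Exact line search therefore needs at least $1.6^{\,n-1}/8$ iterations to achieve $\|K-K^*\|\le\|K^*\|/2$.

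With unit steps, the error $\Delta=K-K^*$ satisfies
$$\Delta_1^+=\frac{\Delta_1^2}{2+2K_1},\qquad\Delta^+\big((2+K_1)I-4J\big)=\Delta_1\Delta-\Delta_1^+K.$$
Thus $K_1\ge0$ throughout, and $|\Delta_1|\le2^{-2^k}$ at iteration $k$. The inverse of the matrix on the left has spectral norm at most $2^{n-1}$, and $\|K^*\|\le2^n$. It follows that $\|\Delta^+\|\le4^n|\Delta_1|\,\|\Delta\|$. After $k$ iterations the relative error is at most $4^{nk}2^{1-2^k}$, so $O(\log n)$ unit steps suffice.

## 7. Conclusions

Newton's method with exact line search cannot stall on a Riccati equation with a stabilizing solution and a stabilizing initial guess, because damped steps preserve the distance to the set where the Newton equation is singular. The same fact gives small-disturbance ISS up to the largest possible threshold. For a fixed LQR problem, the worst-case price of insisting on a decreasing residual has order $g^{2-2/n}$, and a short nonmonotone phase avoids it.

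The analysis uses concavity and exact evaluation of the residual. Game Riccati equations with an indefinite quadratic term, and line searches based on noisy residuals, are not covered.
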